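\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\pbb}{\mathbb{P}}
\newcommand{\ebb}{\mathbb{E}}
\newcommand{\obj}{\texttt{obj}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\rate}{\mathcal{E}}
\allowdisplaybreaks

\begin{document}
\title{Scenario Control Restores Exponential Error Decay in Statistically Robust Best Arm Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A best arm identification algorithm is \emph{statistically robust} if it is consistent without any prior bound on the moments of the arms. When it only draws independent samples, such an algorithm cannot guarantee an exponentially small probability of error on heavy-tailed instances. We show that this limitation can be removed if the learner chooses the \emph{scenario} (a simulation input or a covariate) under which each arm is pulled. We construct one distribution oblivious algorithm that is nearly exponentially accurate on all instances with finite means. It is exponentially accurate whenever the noise within each scenario is light-tailed relative to its own scale, however heavy-tailed the arms are. Under a bounded $p$th moment, $1<p<2$, its error exponent is within a constant factor of the minimax exponent of algorithms that know the moment bound. We also prove that the condition on the noise is necessary, and that a robust algorithm must both choose scenarios adaptively and repeat them. The results cover objectives that combine the mean and the conditional value at risk (CVaR).
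\end{abstract}

\begin{IEEEkeywords}
Multi-armed bandits, best arm identification, heavy tails, conditional value-at-risk, error exponents, adaptive Monte Carlo
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{I}{n} fixed-budget best arm identification, a learner spends $T$ samples on $K$ options (arms) and then names the one it believes to be best. If the arms are heavy-tailed but a bound on one of their moments is known, the probability of error can be made exponentially small in $T$ \cite{yu,prashanth}. Such bounds are rarely available. Kagrecha, Nair and Jagannathan \cite{knj} therefore studied \emph{statistically robust} algorithms, which are consistent whatever the moments are. They obtained errors of order $\exp(-\gamma T^{a})$ for every $a<1$, and proved that $a=1$ is impossible: with two arms, every robust algorithm has error exponent zero when the optimal arm has a regularly varying tail. One must apparently choose between robustness and the exponential rate.

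That theorem treats an arm as a source of independent samples. In the applications that motivate it, such as portfolios and queueing systems, arms are usually evaluated by simulation, and the learner controls some of the inputs. Moreover, heavy tails often come from these inputs. A Student's t return is a Gaussian return with a random volatility, and the Lomax losses in the experiments of \cite{knj} are exponential losses with a random rate. This paper asks whether control over the inputs makes the choice unnecessary.

The difficulty is that the learner does not know which inputs produce large losses. We assume no continuity or monotonicity in the input, and the learner must remain consistent even if the heavy tails do not come from the input at all. We show that no stratification or importance sampling scheme fixed in advance can succeed under these conditions, but that an adaptive algorithm can.

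Our contributions are the following.
\begin{enumerate}
\item We give a robust algorithm whose error decays exponentially whenever the arms are \emph{conditionally light}, that is, light-tailed within each scenario relative to the scale of that scenario. The arms themselves need only have finite means. On every other instance, the algorithm keeps the near-exponential guarantee of \cite{knj} (Theorem~\ref{thm:main}).
\item On conditionally light instances, robustness costs only a constant factor in the minimax exponent. If the arms have $p$th moment at most $B$, with $1<p<2$, our exponent is of order at least $1/(H\log K)$, where $H=\max_i i(B/\Delta[i]^p)^{1/(p-1)}$ and the $\Delta[i]$ are the gaps. No algorithm has a better worst-case order, even if it knows $p$, $B$ and $H$ (Theorem~\ref{thm:minimax}).
\item We characterize the classes of uncontrolled noise for which robustness and exponential decay are compatible (Theorem~\ref{thm:noise}). We also show that adaptive choice and repetition of scenarios are each necessary, even for deterministic simulators (Theorem~\ref{thm:necessary}).
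\item The algorithm rests on an estimator whose truncation levels are set by the data. Analysing data-driven truncation was singled out as a difficulty in \cite{knj}. In our setting the estimator concentrates exponentially in Wasserstein distance (Theorem~\ref{thm:est}). In particular, it integrates \emph{every} integrable function on $[0,1)$ to any fixed accuracy with exponentially small failure probability.
\end{enumerate}

After reviewing related work, we set up the model in Section~\ref{sec:model}. Section~\ref{sec:limits} contains the lower bounds, Section~\ref{sec:alg} presents and analyses the algorithm, and Section~\ref{sec:conclusion} concludes. The two longer proofs are in the appendices.

\subsection*{Related Literature}
The closest work is \cite{knj}, from which we take the objective and the notion of robustness. Its lower bound builds on Glynn and Juneja \cite{gj} and on the change of measure in \cite{kcg}. Related obstructions are known for mean estimation at all confidence levels \cite{dllo} and for regret minimization \cite{ashutosh}. Adaptation to unknown moments in regret minimization has recently been characterized further in \cite{genalti,do}. When the moment bound is known, suitably tuned truncated means concentrate exponentially \cite{bcl}. All of these works use independent samples from each arm.

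The choice of simulation inputs is classically used to reduce variance. Examples are adaptive stratified sampling \cite{etore,cm} and importance sampling for heavy-tailed risks \cite{hult}. Repeated sampling within a scenario is the basis of nested simulation \cite{gordy}. Best arm identification with a choice of subpopulation is studied in \cite{russac}, for parametric arms and fixed confidence. Zhong \cite{zhong} shows that sharing inputs across arms improves minimax rates for CVaR selection, given moment bounds on the differences between the arms' losses.

In numerical integration, failure probabilities over Sobolev classes are studied in \cite{kr,kunsch}. For classes that contain unbounded functions, linear methods have only polynomially decaying error tails, and the better nonlinear methods discussed in \cite{kunsch} are tuned to the confidence level. Our condition on the noise resembles the norm-ratio conditions of \cite{hickernell,knr}. Here it is imposed within each scenario only, and the algorithm neither knows its constant nor relies on it for consistency.

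Our algorithm reuses sequential halving \cite{karnin}, sequential two-sample tests in the style of \cite{darling}, and the proportional allocation idea of stratified sampling. The logarithmic factor in Theorem~\ref{thm:minimax} follows an idea of Carpentier and Locatelli \cite{cl}. The stagewise construction in Theorem~\ref{thm:necessary} is in the tradition of individual lower bounds in learning theory \cite{antos}.

\section{Problem Formulation and Preliminaries}
\label{sec:model}
\subsection{Preliminaries}
For a law $\lambda$ on $\mathbb{R}$, we write $F_\lambda$ for its distribution function and $\lambda(\phi)=\int\phi\,d\lambda$. We also write $x\wedge y=\min(x,y)$, $x^+=\max(x,0)$ and $x^-=(-x)^+$. The CVaR at level $\alpha\in(0,1)$ is $c_\alpha(\lambda)=\frac{1}{1-\alpha}\int_\alpha^1F_\lambda^{-1}(v)\,dv$. Given weights $\xi_1,\xi_2\ge0$ with $\xi_1+\xi_2=1$, the objective is
\[
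\obj(\lambda)=\xi_1\ebb_\lambda[X]+\xi_2c_\alpha(\lambda).
\]
It is at least the mean. It is $L$-Lipschitz, with $L=\xi_1+\xi_2/(1-\alpha)$, for the Wasserstein distance
\[
W_1(\lambda,\mu)=\int_{\mathbb R}|F_\lambda-F_\mu|=\int_0^1|F_\lambda^{-1}-F_\mu^{-1}|.
\]
This Lipschitz bound is the only property of the objective that our upper bounds use.

The L\'evy distance $d(\lambda,\mu)$ is the infimum of all $\delta>0$ such that $F_\lambda(x-\delta)-\delta\le F_\mu(x)\le F_\lambda(x+\delta)+\delta$ for every $x$. It metrizes weak convergence and is at most $\sup|F_\lambda-F_\mu|$. We use four standard inequalities.
\begin{itemize}
\item (DKW \cite{massart}) The empirical law $\hat\lambda_t$ of $t$ IID samples from $\lambda$ satisfies $\pbb(d(\hat\lambda_t,\lambda)>\delta)\le2e^{-2t\delta^2}$.
\item (Bernstein) Consider $N$ IID variables with variance at most $v$, taking values in an interval of length $b$. Their average exceeds its expectation by more than $x$ with probability at most $\exp(-Nx^2/(2v+2bx))$.
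\item (Ville) A nonnegative supermartingale started at $1$ ever reaches $y$ with probability at most $1/y$.
\item (Maximal inequality) The running average of nonnegative IID variables with mean $a$ ever exceeds $y$ with probability at most $a/y$.
\end{itemize}

\begin{definition}
The \emph{scale} of a law $\lambda$ with finite mean is $s(\lambda)=1+\ebb_\lambda|X|$. For $C\ge2$, the law is \emph{$C$-light} if
\[
\ebb_\lambda\exp\Big(\frac{|X|}{C\,s(\lambda)}\Big)\le2.
\]
\end{definition}
Point masses are $2$-light. So are uniform laws on two points, since $(1+e)/2<2$. If $\ebb e^{\theta|Z|}<\infty$ for some $\theta>0$, then one $C$ works for all the laws of $a+\sigma Z$ with $a,\sigma\in\mathbb R$. Indeed, the $L^1$ norm and the exponential Orlicz norm are equivalent on this finite-dimensional space. We will often use the following consequence of Markov's inequality:
\begin{equation}
\label{eq:tail}
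\ebb e^{|X|/\sigma}\le2\quad\Longrightarrow\quad\ebb(|X|-b)^+\le2\sigma e^{-b/\sigma}\quad(b\ge0).
\end{equation}

\subsection{Problem Formulation}
Scenarios are points of $[0,1)$ with the uniform distribution. Any other known atomless distribution on a Polish space reduces to this one by a measure isomorphism. Arm $i$ is an unknown Borel kernel $u\mapsto\kappa_i(u)$ from scenarios to laws on $\mathbb R$. Its loss distribution is the mixture $\nu_i=\int_0^1\kappa_i(u)\,du$, which is assumed to have a finite mean. In each of $T$ rounds, the learner selects an arm $i$ and a scenario $u$, and observes a fresh sample from $\kappa_i(u)$. It then recommends an arm, aiming to minimize $\obj(\nu_i)$. If the kernels do not depend on $u$, this is the model of \cite{knj}.

Let $\M$ be the set of instances $\kappa=(\kappa_1,\dots,\kappa_K)$ with a unique optimal arm. Let $0<\Delta[2]\le\dots\le\Delta[K]$ be the gaps between the other objective values and the optimal one. An algorithm $\pi$ has error probability $p_e(\kappa,\pi,T)$ and error exponent
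\[
\rate(\kappa,\pi)=\liminf_{T\to\infty}-\frac1T\log p_e(\kappa,\pi,T).
\]
It is \emph{statistically robust} if $p_e(\kappa,\pi,T)\to0$ for every $\kappa\in\M$.

For $p\in(1,2)$ and $B\ge1$, let $\M(p,B)$ consist of the instances with $\ebb_{\nu_i}|X|^p\le B$ for all $i$. We set $q=p/(p-1)>2$ and
\[
H_{p,B}(\kappa)=\max_{2\le i\le K}\ i\,\Big(\frac{B}{\Delta[i]^p}\Big)^{1/(p-1)}.
\]

\begin{definition}
Arm $i$ is \emph{$C$-light} if $\kappa_i(u)$ is $C$-light for almost every $u$. It is \emph{conditionally light} if it is $C$-light for some $C$. It is \emph{noiseless} if every $\kappa_i(u)$ is a point mass.
\end{definition}
Conditional lightness places no restriction on $\nu_i$: the noiseless arm with loss $F_\nu^{-1}(u)$ is $2$-light and has loss distribution $\nu$. The condition also covers every loss of the form $a(u)+\sigma(u)Z$ with $a,\sigma$ integrable and $Z$ light-tailed. This includes the usual mixture representations of the Student's t, Lomax and symmetric stable laws with finite mean.

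\section{Fundamental Performance Limits Under Scenario Control}
\label{sec:limits}
We first bound the exponent of arbitrary algorithms. We then identify what a robust algorithm needs in order to have a positive exponent.

\begin{theorem}
\label{thm:minimax}
Let $\xi_1>0$, $p\in(1,2)$, $B\ge1$ and $H\ge(4/\xi_1)^qK$. For every algorithm $\pi$, which may depend on these parameters, there is an instance $\kappa\in\M(p,B)$ with $2$-light arms and $H_{p,B}(\kappa)\le H$ such that
\[
\rate(\kappa,\pi)\le\frac{3(4/\xi_1)^q}{H\log K}.
\]
\end{theorem}
\begin{IEEEproof}
For $2\le i\le K$, define $\Delta_i$, $M_i$ and $h_i$ by
\[
(\Delta_i^p/B)^{1/(p-1)}=i/H,\qquad M_i=\lfloor(\xi_1/4)^qH/i\rfloor\ge1,\qquad h_i=4\Delta_iM_i/\xi_1.
\]
In the instance $\kappa^0$, arm $1$ has constant loss $0$ and arm $i$ has constant loss $\Delta_i$. For $j\le M_i$, obtain $\kappa^{ij}$ by changing arm $i$ on the $j$th of $M_i$ equal intervals of scenarios. There its loss is $\Delta_i$ or $-h_i$ with equal probability.

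All these arms are $2$-light, and their $p$th moments are at most $\Delta_i^p+h_i^p/(2M_i)\le B$. The change lowers the mean of arm $i$ by at least $2\Delta_i/\xi_1$ and does not raise its CVaR. So in $\kappa^{ij}$ arm $i$ is optimal, with objective at most $-\Delta_i$. In each of these instances $\Delta[l]\ge\Delta_l$ for all $l$, whence $H_{p,B}\le H$.

If $\rate(\kappa^0,\pi)=0$, we are done. Otherwise, the event $E$ that arm $1$ is recommended has probability at least $1/2$ under $\kappa^0$ for large $T$. Let $N_{ij}$ count the pulls of arm $i$ in its $j$th interval, and let $M=\sum_iM_i$. Retaining only the runs in which $-h_i$ never appears, and then using Jensen's inequality, we get
\[
\frac1M\sum_{i,j}p_e(\kappa^{ij},\pi,T)\ge\ebb_{\kappa^0}\Big[\mathbf 1_E\,\frac1M\sum_{i,j}2^{-N_{ij}}\Big]\ge\frac12\,2^{-T/M}.
\]
Some pair $(i,j)$ meets this bound for infinitely many $T$, so $\rate(\kappa^{ij},\pi)\le(\log2)/M$. Finally, $M\ge\frac12(\xi_1/4)^qH\sum_{i=2}^K1/i\ge\frac14(\xi_1/4)^qH\log K$.
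\end{IEEEproof}

The next theorem determines which noise may be left uncontrolled.

\begin{theorem}
\label{thm:noise}
Let $K=2$ and $\xi_1>0$. Let $\mathcal N$ be a set of laws with finite means that contains the point masses. The following are equivalent.
\begin{enumerate}
\item[(i)] For some $C$, every law in $\mathcal N$ is $C$-light.
\item[(ii)] One robust algorithm has a positive exponent on every instance in $\M$ whose conditional laws lie in $\mathcal N$.
\item[(iii)] For each such instance, some robust algorithm has a positive exponent on it.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Theorem~\ref{thm:main} below shows that (i) implies (ii), and (ii) clearly implies (iii). Suppose (i) fails. For each $r\ge1$, pick $\lambda_r\in\mathcal N$ that is not $8^r$-light, and put $s_r=s(\lambda_r)$ and $\sigma_r=8^rs_r$. Choose disjoint intervals $I_r$ of length $2^{-r}/s_r$. Let arm $1$ have conditional law $\lambda_r$ on $I_r$ and loss zero elsewhere. Its first absolute moment is at most $1$.

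If $\lambda_r(|X|>x)\le2e^{-3x/\sigma_r}$ held for all $x>0$, integration would give $\ebb_{\lambda_r}e^{|X|/\sigma_r}\le2$. Hence this bound fails at some $x_r$, and necessarily $x_r>\sigma_r(\log2)/3$. One of the sets $\{X>x_r\}$ and $\{X<-x_r\}$, say $S_r$, therefore has $\lambda_r(S_r)>e^{-3x_r/\sigma_r}$. Put
\[
w_r=\frac{\sigma_r}{5rx_r}<1,\qquad\lambda_r'=(1-w_r)\lambda_r+w_r\lambda_r(\cdot\mid S_r).
\]
By convexity, $\mathrm{KL}(\lambda_r',\lambda_r)\le3w_rx_r/\sigma_r\le1/r$. Replacing $\lambda_r$ by $\lambda_r'$ on $I_r$ moves the mean of arm $1$ in the direction of $S_r$ by at least $|I_r|w_r(x_r-s_r)\ge4^r/(5r)-1$.

Keep an infinite set of indices $r$ for which $S_r$ lies on the same side. If this is the right side, let arm $2$ be the constant $\obj(\nu_1)+1$. The objective dominates the mean, so the replacement changes the optimal arm for large $r$. If it is the left side, let arm $2$ be the constant $\obj(\nu_1)-1$. The replacement now makes arm $1$ stochastically smaller, so its CVaR does not increase. Since $\xi_1>0$, the optimal arm again changes for large $r$.

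Let $\pbb$ and $\pbb'$ be the laws of a run of a robust algorithm before and after the replacement. Let $E$ be the event of an error in the original instance, so that $\pbb'(E)\to1$. The chain rule and data processing give $\pbb'(E)\log(1/\pbb(E))\le T/r+\log2$. The exponent is thus at most $1/r$ for arbitrarily large $r$, and (iii) fails.
\end{IEEEproof}

It also matters how the scenarios are used. We say an algorithm has a \emph{static design} if, given $T$, it draws a list of $T$ scenarios for each arm before observing any loss, and uses each list in order. The lists may have any joint law, and the choice of arms may be adaptive. This covers fixed stratification, fixed importance sampling, randomized quasi-Monte Carlo and common random numbers. We say an algorithm is \emph{non-repeating} if it never pulls an arm twice under the same scenario.

\begin{theorem}
\label{thm:necessary}
Let $K=2$ and let $\pi$ be robust. There is an instance with $\rate(\kappa,\pi)=0$ in which arm $2$ has constant loss $1$, and arm $1$ is optimal and has finite moments of all orders. It can be chosen to satisfy any one of the following.
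\begin{enumerate}
\item[(a)] If $\pi$ has a static design, arm $1$ is noiseless.
\item[(b)] If $\pi$ is non-repeating, arm $1$ is noiseless.
\item[(c)] For arbitrary $\pi$, each $\kappa_1(u)$ is supported on $\{0,f(u)\}$, where $f\ge0$ and $\int f\le1/(2L)$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:necessary}. Parts (a) and (b) show that our algorithm must adapt and repeat its scenarios. Part (c) shows that the constant $C$ must be uniform over scenarios, even if the conditional losses have an integrable bound.

The usual change of measure cannot prove Theorem~\ref{thm:necessary}. In all three cases, any instance whose conditional laws are absolutely continuous with respect to those of $\kappa$ has the same optimal arm as $\kappa$. We instead hide the alternatives inside $\kappa$, on sets of scenarios too fine for the algorithm to locate.

\section{A Statistically Robust Algorithm}
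\label{sec:alg}
We first construct an estimator of the loss distribution of one arm, and then use it within sequential halving. The only parameter is a nondecreasing sequence $\bar b_n\ge1$ with $\bar b_n\to\infty$ and $\bar b_n=o(n)$.

\subsection{An estimator with data-driven truncation}
Consider one arm, with kernel $\kappa$ and loss distribution $\nu$, and a budget of $n$ pulls. Put
\[
m=2^{\lfloor(\log_2n)/2\rfloor},\qquad k=\lfloor n/(9m)\rfloor,\qquad N=mk.
\]
Then $m,k\to\infty$, $m=o(n)$ and $N/n\to1/9$. If $k=0$, the estimator returns the point mass at zero. Otherwise, divide $[0,1)$ into $m$ equal intervals, called \emph{cells}. Let $\mu_j$ be the average of $\kappa(u)$ over cell $j$, so that $\nu=\frac1m\sum_j\mu_j$.

Stages 1 and 2 below compute a \emph{calibration value} $\hat A_g$ for $\nu(g)$. They are run once with $g(x)=x^+$ and once with $g(x)=x^-$.

\medskip
\noindent\textbf{Stage 1: Sampling within a cell.}
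A cell is sampled in consecutive \emph{visits}. A visit begins by drawing an \emph{anchor} $u$ uniformly from the cell. Its $t$th \emph{step} uses two pulls. One is at the anchor and gives $X_t$. The other is at a fresh uniform scenario of the cell and gives $Y_t$. Let $\hat\lambda_t$ and $\hat\mu_t$ be the empirical laws of $X_1,\dots,X_t$ and $Y_1,\dots,Y_t$. The visit ends at step
\[
\ell=\inf\{t:d(\hat\lambda_t,\hat\mu_t)>\rho_t\},\qquad\rho_t=4\sqrt{\log(8t)/t},
\]
which may be infinite. A new visit then begins. The \emph{value} of a visit after $t$ steps is $V_t=\hat\lambda_t(g)$.

After a total of $t$ steps in cell $j$, list the current value of each visit once for every step it has used, including the visit in progress. Let $A_j(t)$ be the $\lceil t/2\rceil$th smallest of these $t$ numbers.

\medskip
\noindent\textbf{Stage 2: Allocation across cells.}
Give $k$ steps to every cell. When cell $j$ has received $t_j\ge k$ steps, its estimate is
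\[
a_j=\min_{k\le t\le t_j}A_j(t).
\]
Give out $N$ further steps one at a time, each to a cell that maximizes $a_j/t_j$. At the end, set $\hat A_g=\frac1m\sum_ja_j$.

\medskip
\noindent\textbf{Stage 3: Truncation.}
Draw $Z_1,\dots,Z_N$ from $\nu$ using independent uniform scenarios. For each $g$, let $\hat b_g$ be the largest $b\in[0,\bar b_n]$ such that
\[
\frac1N\sum_{i=1}^N\big(g(Z_i)\wedge b\big)\le\hat A_g.
\]
Write $\hat b_+$ and $\hat b_-$ for the two levels. The estimator $\hat\nu_n$ is the empirical law of the $Z_i$ projected onto $[-\hat b_-,\hat b_+]$. In total, $9N\le n$ pulls are used.

\medskip
Stages 1 and 2 deal with different sources of large errors. An anchor may have a much larger scale than its cell. Repeating it exposes the discrepancy, so its visit ends early and has little weight in the median. A whole cell may also report a large value by chance, with a probability that is exponentially small only in $k$. Stage 2 re-examines each cell in proportion to its reported value. A large false contribution then survives only if the luck persists for order $n$ steps. The following proposition, proved in Appendix~\ref{app:cal}, makes this precise.

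We say that events $E_n$ have \emph{rate} $\liminf_n-\frac1n\log\pbb(E_n)$. The symbol $c(C,p)$ denotes a positive constant that depends only on $C$ and $p$ and may differ between statements.

\begin{proposition}
\label{prop:cal}
Let $x>0$, and let $g$ be the positive or the negative part.
\begin{enumerate}
\item[(a)] For every arm, $\{\hat A_g<\nu(g)-x\}$ has positive rate.
\item[(b)] For every conditionally light arm, $\{|\hat A_g-\nu(g)|>x\}$ has positive rate.
\item[(c)] Suppose the arm is $C$-light and $\ebb_\nu|X|^p\le B$, with $p\in(1,2)$, $B\ge1$ and $x\le B^{1/p}$. Then the rate in (b) is at least $c(C,p)(x^p/B)^{1/(p-1)}$.
\end{enumerate}
\end{proposition}

\subsection{Concentration}
\begin{theorem}
\label{thm:est}
Let $x>0$ and $E_n=\{W_1(\hat\nu_n,\nu)>x\}$.
\begin{enumerate}
\item[(a)] For every arm, there is $\gamma>0$ such that $\pbb(E_n)\le\exp(-\gamma n/\bar b_n)$ for large $n$.
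\item[(b)] For every conditionally light arm, $E_n$ has positive rate.
\item[(c)] Under the hypotheses of Proposition~\ref{prop:cal}(c), the rate of $E_n$ is at least $c(C,p)(x^p/B)^{1/(p-1)}$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
It suffices to prove the claims with $18x$ in place of $x$ in $E_n$. Fix $g$. Let $G(y)=\nu(g>y)$, and let $G_N$ be the corresponding empirical tail of the $g(Z_i)$. Then $W_1(\hat\nu_n,\nu)$ is the sum, over the two choices of $g$, of
\[
e_g=\int_0^\infty\big|G_N(y)\mathbf 1\{y<\hat b_g\}-G(y)\big|\,dy.
\]
Put $\tilde M=\int_0^{\bar b_n}G_N$ and $\hat M=\int_0^{\hat b_g}G_N$. By construction, $\hat M=\min(\hat A_g,\tilde M)$. Fix $b$ with $\int_b^\infty G\le x$, and put $U=\int_0^b|G_N-G|$. We claim that
\begin{equation}
\label{eq:eg}
e_g\le|\hat M-\nu(g)|+2U+2x.
\end{equation}
If $\hat b_g\ge b$, apply $|v|=v+2v^-$ to the integrand. Its negative part is at most $|G_N-G|$ below $b$ and at most $G$ above $b$, which gives \eqref{eq:eg}. If $\hat b_g<b$, then $e_g\le U+\nu(g)-\int_0^{\hat b_g}G\le2U+\nu(g)-\hat M$.

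Once $\bar b_n\ge b$, we have $\tilde M\ge\nu(g)-x-U$. By \eqref{eq:eg}, it follows that $e_g\le9x$ whenever
\begin{equation}
\label{eq:three}
U\le2x,\qquad\hat A_g\ge\nu(g)-x,\qquad\min(\hat A_g,\tilde M)\le\nu(g)+x.
\end{equation}

We bound the probability that each condition fails. Note that $U$ is the supremum of $\frac1N\sum_i\phi(g(Z_i)\wedge b)-\nu(\phi(g\wedge b))$ over the $1$-Lipschitz functions $\phi$ on $[0,b]$ with $\phi(0)=0$. This class has a finite $x/2$-net in the uniform norm, of a size $Q$ that does not depend on $n$. With $v=\nu((g\wedge b)^2)$, Bernstein's inequality gives
\begin{align}
\pbb(U>2x)&\le Q\exp\Big(-\frac{Nx^2}{2v+2bx}\Big),\label{eq:U}\\
\pbb(\tilde M>\nu(g)+x)&\le\exp\Big(-\frac{Nx^2}{2\bar b_n(\nu(g)+x)}\Big).\label{eq:Mt}
\end{align}
Part (a) follows from \eqref{eq:three}--\eqref{eq:Mt} and Proposition~\ref{prop:cal}(a). Part (b) follows from \eqref{eq:three}, \eqref{eq:U} and Proposition~\ref{prop:cal}(b). For (c), take $b=(B/x)^{1/(p-1)}$. Then $\int_b^\infty G\le Bb^{1-p}=x$ and $v\le Bb^{2-p}=bx$. The exponent in \eqref{eq:U} is therefore at least $\frac N4(x^p/B)^{1/(p-1)}$, and Proposition~\ref{prop:cal}(c) completes the proof.
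\end{IEEEproof}

\subsection{Performance Evaluation}
The algorithm $\pi^*$ runs for $R=\lceil\log_2K\rceil$ rounds, starting with $K_1=K$ arms. In round $r$, it applies the estimator to each of the $K_r$ surviving arms, with a fresh budget of $n_r=\lfloor T/(RK_r)\rfloor$ pulls per arm. It keeps the $K_{r+1}=\lceil K_r/2\rceil$ arms with the smallest values of $\obj(\hat\nu_{n_r})$. The last survivor is recommended.

\begin{theorem}
\label{thm:main}
The algorithm $\pi^*$ has the following properties.
\begin{enumerate}
\item[(a)] For every $\kappa\in\M$, there is $\gamma>0$ such that $p_e(\kappa,\pi^*,T)\le\exp(-\gamma T/\bar b_T)$ for large $T$. In particular, $\pi^*$ is statistically robust.
\item[(b)] If the arms of $\kappa\in\M$ are conditionally light, then $\rate(\kappa,\pi^*)>0$.
\item[(c)] For all $C\ge2$, $p\in(1,2)$ and $B\ge1$, and every $\kappa\in\M(p,B)$ with $C$-light arms,
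\[
\rate(\kappa,\pi^*)\ge\frac{c(C,p)}{L^q\,H_{p,B}(\kappa)\log K}.
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Put $i_r=K_{r+1}+1$, so that $i_r\le K_r\le2i_r$. Suppose the optimal arm is discarded in round $r$. Then $K_{r+1}$ other arms have estimated objectives no larger than its own, and one of them has a gap of at least $\Delta[i_r]$. For this arm or for the optimal arm, the Wasserstein error of the estimate exceeds $x_r=\Delta[i_r]/(3L)$. Since each round uses fresh pulls,
\[
p_e(\kappa,\pi^*,T)\le\sum_{r=1}^R\sum_{i=1}^K\pbb\big(W_1(\hat\nu_{i,n_r},\nu_i)>x_r\big),
\]
where $\hat\nu_{i,n}$ denotes the estimator applied to arm $i$. We have $n_r/T\to1/(RK_r)$ and $\bar b_{n_r}\le\bar b_T$. Parts (a) and (b) now follow from the same parts of Theorem~\ref{thm:est}.

In (c), all gaps are at most $2LB^{1/p}$, so $x_r\le B^{1/p}$. Theorem~\ref{thm:est}(c) gives
\[
\rate(\kappa,\pi^*)\ge\min_r\frac{c(C,p)}{2Ri_r(3L)^q}\Big(\frac{\Delta[i_r]^p}{B}\Big)^{1/(p-1)}\ge\frac{c(C,p)}{2R(3L)^qH_{p,B}(\kappa)}.
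\]
It remains to note that $R\le3\log K$.
\end{IEEEproof}

Three comments are in order. First, $\pi^*$ uses no information about $C$, $p$, $B$ or the gaps, so (c) holds for all valid triples $(C,p,B)$ at once. For $\xi_1>0$, it matches Theorem~\ref{thm:minimax} up to a factor that does not depend on $B$, $K$ or the gaps.

Second, the exponent in (c) does not depend on $\bar b_n$. With $\bar b_n=n^{1-a}$ and $a\in(0,1)$, part (a) recovers the decay $\exp(-\gamma T^a)$ of \cite{knj} on every instance. In \cite{knj}, a faster growing truncation level weakens the asymptotic guarantee. Here the guarantee for conditionally light instances is unaffected.

Third, the guarantees are asymptotic. The budget at which they take effect depends on how finely the cells must be cut before the conditional laws in most cells resemble one another. We have not optimized the constants.

\section{Concluding Remarks}
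\label{sec:conclusion}
When the learner can choose scenarios, heavy-tailed arms do not by themselves force a robust algorithm to give up the exponential rate. What matters is the randomness that remains once the scenario is fixed. If it is uniformly light relative to its scale, one oblivious algorithm attains the minimax exponent up to a constant factor. For any class of noise laws without this property, some instance defeats every robust algorithm.

Two questions remain open. One is to find the best dependence of the exponent on $C$, and its exact order at $p=2$. The other is to determine how quickly the exponential regime can be reached for high-dimensional scenarios, where the cells should presumably be learned from the data.

\appendices
\section{Proof of Theorem~\ref{thm:necessary}}
\label{app:necessary}
We build arm $1$ in stages $r=1,2,\dots$, starting from the constant loss $0$. At the start of stage $r$, the current arm takes finitely many nonnegative values and vanishes on an interval $J_r$, with $J_1=[0,1)$. Stage $r$ and all later stages alter the arm only inside $J_r$. Let $E$ be the event that arm $2$ is recommended.

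\medskip
\noindent\textbf{An alternative that the algorithm must accept.}
Let $J'$ be the left half of $J_r$. For an integer $M$, put
\[
h=2M/|J'|,\qquad\eta=(2h)^{-r}/(4L).
\]
Fix $M$ so large that $(4/M)\log(1/\eta)\le1/r$. We define an alternative instance $\kappa'$ by changing the current arm on an interval $I\subseteq J'$.

In case (a), split $J'$ into $M$ equal intervals. For each $T$, one of them contains at most $T/M$ entries of the list for arm $1$ in expectation. Let $I$ be an interval that does so for infinitely many $T$, and let the loss on $I$ be $h$. In cases (b) and (c), take $I=J'$, and let the loss on $I$ be $h$ with probability $1/M$ and $0$ otherwise.

In every case, arm $1$ of $\kappa'$ has mean at least $2$. Robustness therefore gives $\pbb_{\kappa'}(E)\to1$. Let $S$ be the number of pulls of arm $1$ in $I$ that return $h$. Then $\ebb_{\kappa'}S\le T/M$ for infinitely many $T$. By Markov's inequality, we can fix a budget $T=T_r\ge r$ such that
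\begin{equation}
\label{eq:accept}
\pbb_{\kappa'}(E,\ S\le4T/M)\ge2/3.
\end{equation}

\medskip
\noindent\textbf{Hiding the alternative.}
Split $I$ into $Q$ equal pieces and mark them independently at random. In cases (a) and (c), a piece is marked with probability $\eta$, and a marked piece keeps its conditional law under $\kappa'$. In case (b), a piece is marked with probability $\eta/M$, and a marked piece has constant loss $h$. Unmarked pieces have loss $0$.

Condition on the internal randomness of $\pi$. There are then finitely many possible transcripts. We compare the probability of a transcript under $\kappa'$ with its probability averaged over the markings. Both factor over the pieces, and the pulls outside $I$ or of arm $2$ contribute the same factor to both.

In cases (a) and (c), suppose a piece contributes the factor $P\in(0,1]$ under $\kappa'$. Its averaged contribution is $\eta P$ if it returned $h$ at least once, and $\eta P+1-\eta\ge P$ otherwise. The averaged probability of the transcript is thus at least $\eta^S$ times its probability under $\kappa'$.

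In case (b), the same bound holds for every transcript in which no piece is pulled twice. Indeed, each factor $1/M$ becomes $\eta/M$, and each factor $1-1/M$ becomes $1-\eta/M$. Since $\pi$ is non-repeating, the $\kappa'$-probability of these transcripts tends to $1$ as $Q\to\infty$.

By \eqref{eq:accept}, for large $Q$ the averaged probability of $E$ is at least $\frac12\eta^{4T/M}\ge\frac12e^{-T/r}$. By Chebyshev's inequality, the fraction of marked pieces exceeds $2\eta$ with probability at most $1/(\eta Q)$. For large $Q$, there is hence a marking of total length at most $2\eta$ under which
\[
\pbb(E)\ge\tfrac14e^{-T_r/r}.
\]
Adopt this marking as the current arm.

\medskip
\noindent\textbf{Protecting the bound.}
Split the right half of $J_r$ into many equal intervals. The expected numbers of pulls in them sum to at most $T_r$. So if there are enough intervals, one of them is pulled with probability at most $\frac18e^{-T_r/r}$, under the current instance and budget $T_r$. Take this interval as $J_{r+1}$.

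\medskip
\noindent\textbf{The final instance.}
The stages alter disjoint sets, so together they define a Borel kernel. It is noiseless in cases (a) and (b). Write $h_r$ and $\eta_r$ for the parameters of stage $r$. Let $f$ equal $h_r$ on the set marked in stage $r$, and $0$ elsewhere. Then $\kappa_1(u)$ is supported on $\{0,f(u)\}$. Since $h_r\ge1$ and $2\eta_rh_r^r=2^{-r}/(2L)$, all moments of $f$ are finite and $\int f\le1/(2L)$. Hence $\obj(\nu_1)\le1/2$, arm $1$ is optimal, and $E$ is the error event.

The final instance agrees with the instance after stage $r$ outside $J_{r+1}$. Therefore $p_e(\kappa,\pi,T_r)\ge\frac18e^{-T_r/r}$ for every $r$, and $\rate(\kappa,\pi)=0$. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:cal}}
\label{app:cal}
For the analysis, give each cell an infinite IID sequence of visits, and continue the samples of each visit forever. The processes $A_j(\cdot)$ are then defined for all $t$ and are independent across cells. Stage 2 reveals an initial segment of each. Throughout, $g$ is the positive or the negative part, and for $C\ge2$ we put
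\[
\delta_*=\frac{1}{32(1+C\log(8C))}<e^{-5}.
\]

\subsection{Comparing nearby laws}
\begin{lemma}
\label{lem:levy}
Let $\lambda$ and $\mu$ be laws on $\mathbb R$.
\begin{enumerate}
\item[(a)] For every $b>0$, $|\lambda(g\wedge b)-\mu(g\wedge b)|\le(1+b)\,d(\lambda,\mu)$.
\item[(b)] If $\lambda$ is $C$-light, $\mu$ has finite mean and $d(\lambda,\mu)\le4\delta_*$, then $s(\lambda)\le2s(\mu)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) For $\delta>d(\lambda,\mu)$, we have $\lambda(X>y)\le\mu(X>y-\delta)+\delta$. Integrating over $y\in[0,b]$ gives $\lambda(x^+\wedge b)\le\mu(x^+\wedge b)+\delta+\delta b$. The reverse inequality and the case of the negative part are symmetric.

(b) Put $s=s(\lambda)$ and $b=Cs\log(8C)$. By \eqref{eq:tail}, $\ebb_\lambda(|X|-b)^+\le s/4$. Applying (a) to both choices of $g$ gives $s\le s(\mu)+8\delta_*(1+b)+s/4\le s(\mu)+s/2$.
\end{IEEEproof}

\subsection{The estimate in one cell}
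Fix a cell with average law $\mu$, and drop the index $j$. The sequence $\rho_t$ decreases to zero. For $\delta\in(0,1)$, put
\[
t(\delta)=\min\{t:\rho_t\le\delta\},\qquad\Lambda(\delta)=16\,t(\delta)=O\big(\delta^{-2}\log(2/\delta)\big).
\]
Call an interval $\mathcal I$ \emph{$\delta$-safe} if a single visit satisfies
\[
\pbb(\ell\ge t,\ V_t\notin\mathcal I)\le5e^{-2t\delta^2}\qquad\text{for all }t\ge t(\delta).
\]

\begin{lemma}
\label{lem:safe}
\begin{enumerate}
\item[(a)] For any arm and any $b>0$, the interval $[\mu(g\wedge b)-3\delta(1+b),\infty)$ is $\delta$-safe.
\item[(b)] Let the arm be $C$-light, let $\delta\le\delta_*$, and put $b_\delta=2Cs(\mu)\log(1/\delta)$. The closed interval with centre $\mu(g\wedge b_\delta)$ and radius $4\delta b_\delta$ is $\delta$-safe.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $t\ge t(\delta)$, so that $t\ge2$. Adding the $t$th sample moves an empirical distribution function by at most $1/t$. On $\{\ell\ge t\}$, we therefore have
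\[
d(\hat\lambda_t,\hat\mu_t)\le\rho_{t-1}+2/t\le\sqrt2\rho_t+\rho_t/2\le2\delta.
\]
Let $u$ be the anchor. By DKW, outside an event of probability $4e^{-2t\delta^2}$, both $d(\hat\lambda_t,\kappa(u))$ and $d(\hat\mu_t,\mu)$ are at most $\delta$. Outside this event, $\ell\ge t$ implies
\begin{equation}
\label{eq:close}
d(\hat\lambda_t,\mu)\le3\delta,\qquad d(\kappa(u),\mu)\le4\delta.
\end{equation}
Since $V_t\ge\hat\lambda_t(g\wedge b)$, part (a) follows from Lemma~\ref{lem:levy}(a).

For (b), put $\sigma=2Cs(\mu)\ge4$ and $b=b_\delta\ge5\sigma$. Condition on an anchor with $d(\kappa(u),\mu)\le4\delta$. By Lemma~\ref{lem:levy}(b), $\ebb_{\kappa(u)}e^{|X|/\sigma}\le2$. Hence
\[
\ebb_{\kappa(u)}e^{(g(X)-b)^+/\sigma}\le1+2e^{-b/\sigma}\le e^{2\delta}.
\]
Chernoff's bound shows that $\hat\lambda_t((g-b)^+)>4\delta\sigma$ has conditional probability at most $e^{-2t\delta}\le e^{-2t\delta^2}$. Exclude this event as well. Since $g=g\wedge b+(g-b)^+$, on $\{\ell\ge t\}$ we obtain from \eqref{eq:close} that
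\[
|V_t-\mu(g\wedge b)|\le3\delta(1+b)+4\delta\sigma\le4\delta b.
\]
\end{IEEEproof}

The next lemma passes from one visit to the median over visits. Its exponent is linear in the number of \emph{steps}, however few anchors have been drawn.

\begin{lemma}
\label{lem:median}
Let $\mathcal I$ be $\delta$-safe and let $\Lambda=\Lambda(\delta)$. Suppose that either
\[
\text{(i)}\ \ \pbb(\ell<\Lambda)\le\tfrac14\qquad\text{or}\qquad\text{(ii)}\ \ \pbb(V_t\notin\mathcal I\text{ for some }t)\le\tfrac{1}{2\Lambda^2}.
\]
Then for every integer $t_1\ge1$,
\[
\pbb(A(t)\notin\mathcal I\text{ for some }t\ge t_1)\le e^{1-t_1/\Lambda}.
\]
\end{lemma}
\begin{IEEEproof}
For a visit, let $z=\sup\{t\le\ell:V_t\notin\mathcal I\}$, with $z=0$ if the set is empty. Write $t_0=t(\delta)$. For $t\ge t_0$ we have $t\delta^2\ge16\log(8t)$, and in particular $t_0\delta^2\ge32$. Thus, for $t\ge t_0$,
\[
\pbb(z\ge t)\le\sum_{t'\ge t}5e^{-2t'\delta^2}\le e^{-t\delta^2}\sum_{t'\ge1}5(8t')^{-16}\le e^{-32t/t_0}.
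\]
It follows that
\[
\ebb e^{8z/\Lambda}=\ebb e^{z/(2t_0)}\le e^{1/2}+\tfrac12\int_1^\infty e^{y/2-32y}\,dy\le2.
\]
We deduce that
\begin{equation}
\label{eq:super}
\ebb\exp\big((4z-\ell\wedge\Lambda)/\Lambda\big)\le1.
\end{equation}
Under (i), $\ebb e^{-2(\ell\wedge\Lambda)/\Lambda}\le\frac14+e^{-2}\le\frac12$, and \eqref{eq:super} follows by Cauchy--Schwarz. Under (ii), Cauchy--Schwarz gives $\ebb e^{4z/\Lambda}\le1+\sqrt{2\pbb(z>0)}\le e^{1/\Lambda}$, and \eqref{eq:super} follows because $\ell\ge1$.

Index the visits by $i$. By \eqref{eq:super}, the sequence $\exp(\sum_{i\le v}(4z_i-\ell_i\wedge\Lambda)/\Lambda)$, $v\ge0$, is a nonnegative supermartingale started at $1$. Suppose $A(t)\notin\mathcal I$ for some $t\ge t_1$, and let $v$ be the number of visits that have used at least one of the first $t$ steps. The visits whose current value lies outside $\mathcal I$ account for at least $t/2$ steps, and such a visit has used at most $z_i$ steps. Hence $\sum_{i\le v}z_i\ge t/2$. The first $v-1$ visits are complete, so $\sum_{i\le v}\ell_i\wedge\Lambda\le t+\Lambda$. The supermartingale therefore reaches $e^{t_1/\Lambda-1}$, and Ville's inequality finishes the proof.
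\end{IEEEproof}

\subsection{Most cells are nearly homogeneous}
\begin{lemma}
\label{lem:resolve}
Fix an arm and $\delta\in(0,1)$. As $m\to\infty$, the fraction of cells that violate condition (i) of Lemma~\ref{lem:median} tends to zero. If the arm is $C$-light and $\delta\le\delta_*$, so does the fraction of cells that violate
\begin{equation}
\label{eq:bias}
\mu\big((g-b_\delta)^+\big)\le\delta b_\delta.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\mu^m_u$ be the average law of the cell containing $u$. Apply the Lebesgue differentiation theorem to $u\mapsto\kappa(u)(\phi)$, for $\phi(x)=|x|$ and for $\phi$ in a countable convergence-determining family. For almost every $u$, we find that $\mu_u^m\to\kappa(u)$ weakly and $s(\mu^m_u)\to s(\kappa(u))<\infty$. These two facts imply convergence in $W_1$.

Put $\Lambda=\Lambda(\delta)$. The set of $u$ with $d(\kappa(u),\mu_u^m)>\rho_\Lambda/2$ has measure tending to zero. So the fraction of cells in which it occupies more than one eighth tends to zero. If the anchor is outside this set, the visit can end at a step $t<\Lambda$ only if $d(\hat\lambda_t,\kappa(u))$ or $d(\hat\mu_t,\mu_u^m)$ exceeds $\rho_t/4$. By DKW, this happens for some $t$ with probability at most
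\[
\sum_{t\ge1}4e^{-t\rho_t^2/8}=\sum_{t\ge1}\frac1{16t^2}<\frac18.
\]
This proves the first claim.

For the second, put $\sigma=2Cs(\kappa(u))$ and $b=\sigma\log(1/\delta)$. For almost every $u$, along the cells containing $u$, the right side of \eqref{eq:bias} tends to $\delta b$. By convergence in $W_1$, the left side tends to $\kappa(u)((g-b)^+)$. By \eqref{eq:tail}, this is at most $2\sigma\delta<\delta b$. So almost every $u$ eventually lies in a cell that satisfies \eqref{eq:bias}.
\end{IEEEproof}

\subsection{The allocation rule}
The next lemma is deterministic. It says that large overestimates can survive Stage 2 only by persisting for many steps. From now on, $a_j$ and $t_j$ denote the final values.

\begin{lemma}
\label{lem:alloc}
Given thresholds $h_j>0$, let
\[
\tau_j=\sup\Big\{t\ge k:\min_{k\le t'\le t}A_j(t')>h_j\Big\},
\]
with $\tau_j=0$ if the set is empty. If $\sum_j\tau_j\le\varepsilon N$ with $\varepsilon\le1/2$, then
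\[
\sum_{j:\,a_j>h_j}a_j\le2\varepsilon\sum_jh_j.
\]
\end{lemma}
\begin{IEEEproof}
Let $\theta=\max_ja_j/t_j$; we may assume $\theta>0$. The ratio of a cell's estimate to its step count never increases. Hence each of the $N$ further steps went to a cell whose ratio was at least $\theta$ at the time. Suppose cell $j$ received such a step when its count was $t$. If its estimate then exceeded $h_j$, we have $t\le\tau_j$. Otherwise $t\le h_j/\theta$. Counting the steps gives $N\le\sum_j\tau_j+\sum_jh_j/\theta$, so $\theta\le2\sum_jh_j/N$.

If $a_j>h_j$, then $t_j\le\tau_j$, and so $a_j\le\theta\tau_j$. Summing over these cells proves the lemma.
\end{IEEEproof}

\subsection{Proof of part (a)}
Choose $b>0$ with $\nu((g-b)^+)\le x/4$. Then choose $\delta\in(0,1)$ with $3\delta(1+b)\le x/4$, and put $\gamma=x/(4b)$. By Lemma~\ref{lem:resolve}, for large $n$ at most $\gamma m$ cells violate condition (i) of Lemma~\ref{lem:median}.

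Call one of the other cells \emph{low} if $A_j(t)<\mu_j(g\wedge b)-x/4$ for some $t\ge k$. By Lemmas~\ref{lem:safe}(a) and~\ref{lem:median}, each is low with probability at most $e^{1-k/\Lambda(\delta)}$, independently of the rest. For large $n$, more than $\gamma m$ cells are low with probability at most $2^m\exp(\gamma m-\gamma N/\Lambda(\delta))$. This event has positive rate. Outside it, since $a_j\ge0$ and $\mu_j(g\wedge b)\le b$,
\[
\hat A_g\ge\nu(g\wedge b)-x/4-2\gamma b\ge\nu(g)-x.
\]

\subsection{Proof of parts (b) and (c)}
Let the arm be $C$-light. Put $s_j=s(\mu_j)$, so that $\frac1m\sum_js_j=s(\nu)$. Take $q=p/(p-1)$ in part (c), and $q=3$ in part (b). Define $\psi(\delta)=10C\delta\log(1/\delta)$. On $(0,\delta_*]$, this function is increasing and satisfies $\psi(\delta)\le2\psi(\delta/2)$. Since $q>2$,
\[
c_1=\inf_{0<\delta\le\delta_*}\frac{1}{\Lambda(\delta)\psi(\delta)^q}>0.
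\]
Put $\Lambda_*=\Lambda(\delta_*)$, $D=\max\{1+\psi(\delta_*),2\Lambda_*^2\}$ and $D'=\max\{2,D/\psi(\delta_*)\}$. All these constants depend only on $C$ and $q$. Fix $\varepsilon\in(0,1/2]$, independent of $n$.

\medskip
\noindent\textbf{Large overestimates.}
In every cell, the interval $[0,Ds_j]$ contains the nonnegative part of the interval of Lemma~\ref{lem:safe}(b) with $\delta=\delta_*$. It is therefore $\delta_*$-safe. Apply the maximal inequality conditionally on the anchor, and then average over the anchor. This gives
\[
\pbb\Big(\sup_tV_t>Ds_j\Big)\le\frac{\mu_j(g)}{Ds_j}\le\frac1{2\Lambda_*^2}.
\]
So condition (ii) of Lemma~\ref{lem:median} holds in \emph{every} cell, homogeneous or not.

Define $\tau_j$ as in Lemma~\ref{lem:alloc}, with $h_j=Ds_j$. Each $\tau_j$ is either zero or at least $k$, and $\pbb(\tau_j\ge t)\le e^{1-t/\Lambda_*}$ for $t\ge k$. Hence $\ebb e^{\tau_j/(2\Lambda_*)}\le2$ for large $n$. By independence,
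\begin{equation}
\label{eq:gross}
\pbb\Big(\sum_j\tau_j>\varepsilon N\Big)\le2^m\exp\Big(-\frac{\varepsilon N}{2\Lambda_*}\Big).
\end{equation}
Outside this event, Lemma~\ref{lem:alloc} gives
\begin{equation}
\label{eq:gross2}
\frac1m\sum_{j:\,a_j>Ds_j}|a_j-\mu_j(g)|\le\frac1m\sum_{j:\,a_j>Ds_j}a_j\le2\varepsilon D\,s(\nu).
\end{equation}

\medskip
\noindent\textbf{Moderate errors.}
Let $\mathcal D=\{\delta_*,\delta_*/2,\dots,\delta_*/2^I\}$, where $I$ is chosen so that $\psi(\delta_*/2^I)\le\varepsilon$. Call a cell \emph{good} if it satisfies condition (i) of Lemma~\ref{lem:median} and \eqref{eq:bias} for all $\delta\in\mathcal D$. By Lemma~\ref{lem:resolve}, the union of the other cells has measure tending to zero. Since $u\mapsto s(\kappa(u))$ is integrable,
\begin{equation}
\label{eq:notgood}
\frac1m\sum_{j\text{ not good}}s_j\to0.
\end{equation}

In cell $j$ we have $5\delta b_\delta=\psi(\delta)s_j$. So for a good cell and $\delta\in\mathcal D$, Lemmas~\ref{lem:safe}(b) and~\ref{lem:median} together with \eqref{eq:bias} give
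\begin{equation}
\label{eq:level}
\pbb\Big(\sup_{t\ge k}|A_j(t)-\mu_j(g)|>\psi(\delta)s_j\Big)\le e^{1-k/\Lambda(\delta)}\le e^{1-c_1k\psi(\delta)^q}.
\end{equation}
Let $y_j$ be the largest $\psi(\delta)$, with $\delta\in\mathcal D$, for which the event in \eqref{eq:level} occurs. Set $y_j=0$ if there is none or if the cell is not good. The $y_j$ are independent, and the vector $(y_j)$ takes at most $(I+2)^m$ values. A union bound over these values yields
\begin{equation}
\label{eq:moderate}
\pbb\Big(\frac1m\sum_jy_j^q>\varepsilon^q\Big)\le\big(e(I+2)\big)^m\exp(-c_1N\varepsilon^q).
\end{equation}

If $a_j\le Ds_j$, then $|a_j-\mu_j(g)|\le Ds_j$, as both numbers lie in $[0,Ds_j]$. If the cell is also good, then
\begin{equation}
\label{eq:cellerr}
|a_j-\mu_j(g)|\le(D'y_j+\varepsilon)s_j.
\end{equation}
To see this, note that $a_j=A_j(t)$ for some $t\ge k$. If $y_j=0$, the error is at most $\varepsilon s_j$. If $y_j=\psi(\delta)$ with $\delta<\delta_*$, it is at most $\psi(2\delta)s_j\le2y_js_j$. If $y_j=\psi(\delta_*)$, it is at most $Ds_j\le D'y_js_j$.

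\medskip
\noindent\textbf{Combining the bounds.}
Recall that $m=o(n)$ and $N/n\to1/9$. The union of the events in \eqref{eq:gross} and \eqref{eq:moderate} therefore has rate at least $c_2\varepsilon^q$, where $c_2=\frac19\min\{c_1,1/(2\Lambda_*)\}$. Outside this union, \eqref{eq:gross2}, \eqref{eq:notgood} and \eqref{eq:cellerr} give
\begin{equation}
\label{eq:total}
|\hat A_g-\nu(g)|\le\frac{D'}m\sum_jy_js_j+(1+2D)\varepsilon\,s(\nu)+o(1),
\end{equation}
where the $o(1)$ term is deterministic.

For part (b), we have $\frac1m\sum_jy_j\le\varepsilon$ and $y_j\le\psi(\delta_*)$. For every $w>0$, Jensen's inequality then gives
\[
\frac1m\sum_jy_js_j\le w\varepsilon+\frac{\psi(\delta_*)}m\sum_j(s_j-w)^+\le w\varepsilon+\psi(\delta_*)\,\ebb_\nu(1+|X|-w)^+.
\]
Choose $w$ large and then $\varepsilon$ small. The right side of \eqref{eq:total} is then at most $x$ for large $n$, which proves (b).

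For part (c), Jensen's and Minkowski's inequalities give
\[
s(\nu)\le\Big(\frac1m\sum_js_j^p\Big)^{1/p}\le1+B^{1/p}\le2B^{1/p}.
\]
By H\"older's inequality, the right side of \eqref{eq:total} is at most $2(D'+1+2D)B^{1/p}\varepsilon+o(1)$. Take
\[
\varepsilon=\frac{x}{4(D'+1+2D)B^{1/p}}\le\frac12.
\]
The error is then at most $x$ for large $n$, outside an event of rate at least $c_2\varepsilon^q=c(C,p)(x^p/B)^{1/(p-1)}$. \hfill$\blacksquare$

\end{document}
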